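# The Smallest ISS Gain Achievable by Boundary Feedback for Stable and Marginally Stable 1-D Reaction-Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the smallest Input-to-State Stability (ISS) gain, with respect to a distributed input, that boundary feedback can achieve. The plant is a 1-D reaction-diffusion PDE with constant coefficients, a Dirichlet condition at the non-actuated end, and no exponentially growing open-loop mode. In the $L^2$ norm, the steady-state lower bound of Karafyllis and Krstic is shown to be exact: explicit two-mode kernels approach it, and no control, even a nonlinear or anticipative one, goes below it. No kernel attains it. Among linear static laws, including those that use the boundary flux, the least excess gain compatible with a large overshoot $G$ has exact order $G^{-4}$. The optimal worst-case gain is also found when nonlinear, possibly nonlocal, terms of linear growth are added. In the sup norm, the optimal gain is attained by a feedback that measures the state at one point.

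**Keywords:** Parabolic PDEs, ISS, boundary feedback, gain assignment, peak-to-peak gain.

## 1. Introduction

The Input-to-State Stability (ISS) gain of a Partial Differential Equation (PDE) measures how large the state can become under a persistent input (see [7,11]). It also determines which nonlinearities a small-gain argument can handle. Karafyllis and Krstic showed in [5] that boundary feedback cannot make this gain arbitrarily small for
$$u_t=pu_{xx}-qu+v,\qquad u(t,0)=0,\qquad u(t,1)=U(t).$$
For $q\ge0$, they derived a lower bound from constant inputs $v$ and an upper bound from a single-mode feedback. The two bounds do not meet, and the lower bound was stated for linear static feedback.

Later designs for semilinear parabolic PDEs give sufficient conditions by means of Lyapunov functionals and modal decompositions [4,6,8,12], and impulse-to-peak bounds are optimized numerically in [15]. Exact optima are known for the $H_\infty$ criterion. When the generator is self-adjoint and strictly negative and the input operator is bounded, the $H_\infty$ optimum equals a steady-state bound [9,2]. These results are the closest in spirit to ours, but they compare time integrals and do not bound the peak of the state. Minimizing the ISS gain is a peak-to-peak problem. Even in finite dimensions, such problems can require infinite-dimensional compensators [3], and nonlinear controllers can outperform linear ones [13]. To our knowledge, the optimal gain for the problem of [5] has not been determined.

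The present work determines it for every $p>0$ and $q\ge-p\pi^2$. This range contains the one treated in [5], and it consists of the plants that have no exponentially growing mode. In this range we prove that:

- the optimal $L^2$ gain equals the steady-state bound, and explicit kernels approach it (Theorem 3.2);
- the same kernels are asymptotically optimal, in the worst case, for nonlinearities with a given linear growth coefficient (Corollary 3.3);
- for linear static feedback, with the boundary flux allowed, the least excess over the optimal gain has order $G^{-4}$ for large overshoot $G$ (Theorem 3.5);
- the optimal sup-norm gain is attained by $U(t)=-u(t,x_0)$ for an explicit point $x_0$ (Theorem 4.1).

The $L^2$ design uses the functional $\|u\|^2+r\langle u,h\rangle^2$, which was introduced for boundary feedback in [6] with a single mode $h$. Bounding a peak gain by an invariant ellipsoid is also a known idea [1], and it is conservative in general. The new step is a choice of $h$ for which nothing is lost as $r\to+\infty$. We expand the state in the eigenfunctions of an auxiliary Robin problem, whose boundary parameter is tuned so that the first two eigenvalues are *opposite*.

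Section 2 describes the problem for the heat equation. The results for the $L^2$ norm and the sup norm are stated in Sections 3 and 4, and they are proved in Section 5. Section 6 evaluates them for the heat equation, and Section 7 lists what remains open.

**Notation.**

* $\Re_+:=[0,+\infty)$. The inner product and norm of $L^2(0,1)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The sup norm is $\|\cdot\|_\infty$.
* $u[t]$ is the function $x\mapsto u(t,x)$.
* As in [5], a *solution* is a function $u\in C^0(\Re_+;L^2(0,1))\cap C^1((0,+\infty)\times[0,1])$, with $u[t]\in C^2([0,1])$ for $t>0$, that satisfies the PDE and the boundary conditions for $t>0$.

## 2. A Motivating Example

For the heat equation
$$u_t=u_{xx}+v,\qquad u(t,0)=0,\qquad u(t,1)=U(t),\tag{2.1}$$
we seek a feedback that guarantees, for some $G,\sigma>0$,
$$\|u[t]\|\le G\exp(-\sigma t)\|u[0]\|+\gamma\sup_{0\le s\le t}\|v[s]\|,\quad\text{for all }t\ge0.\tag{2.2}$$
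The choice $U\equiv0$ gives $\gamma=1/\pi^2$. Let $\gamma^*$ be the infimum of $\gamma$ over the laws $U(t)=\langle k,u[t]\rangle$. The bounds reported in [5] are
$$0.639003\le\pi^2\gamma^*\le0.699268.\tag{2.3}$$

A lower bound is easy to explain. If $z(0)=z(1)=z'(1)=0$, then the control does not appear in the equation
$$\frac{d}{dt}\langle u[t],z\rangle=\langle u[t],z''\rangle+\langle v[t],z\rangle .$$
The constant input $v[t]\equiv z$ therefore forces $\gamma\ge\|z\|/\|z''\|$. The first mode of a hinged-clamped beam gives $\pi^2\gamma\ge0.6401\ldots$.

It is much less clear whether this value can be approached. Constant inputs are decisive for monotone parabolic systems [10]. However, a useful feedback answers a positive source with a negative boundary value, so the closed loop is not monotone. The input is also free to change its shape in time and exploit the transients of the controller. We show that, for a suitable family of kernels, the advantage of time-varying inputs disappears in the limit.

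## 3. The Optimal Gain in the $L^2$ Norm

Rescaling time replaces $(p,q,v)$ by $(1,q/p,v/p)$, so we take $p=1$. With $Lz:=-z''+qz$, the control system is
$$u_t+Lu=v,\quad\text{for }t>0,\ x\in(0,1),\tag{3.1}$$
$$u(t,0)=0,\qquad u(t,1)=U(t).\tag{3.2}$$
The following definition is that of [5], without the normalization of the gain.

**Definition 3.1 (Input-to-State Stabilization):** *A kernel $k\in C^0([0,1])$ achieves the gain $\gamma$ if there are $G,\sigma>0$ such that (2.2) holds for every solution of (3.1), (3.2) with*
$$U(t)=\langle k,u[t]\rangle.\tag{3.3}$$

Let $q\ge-\pi^2$. All constants of the design come from the equations
$$a\cot a=b\coth b,\qquad b^2-a^2=2q,\qquad \pi<a<3\pi/2,\quad b>0.\tag{3.4}$$
These have exactly one solution. Indeed, let $a^*=4.4934\ldots$ be the first positive root of $\tan x=x$. The first equation defines $b$ as a continuous decreasing function of $a\in(\pi,a^*)$. Along this curve, $b^2-a^2$ decreases from $+\infty$ to $-(a^*)^2<-2\pi^2$.

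Define
$$\theta:=b\coth b,\qquad \kappa:=\frac{a^2+b^2}{2},\qquad \varphi_0(x):=\frac{\sinh(bx)}{\sinh b},\qquad \varphi_1(x):=\frac{\sin(ax)}{\sin a},$$
$$\beta_j:=\|\varphi_j\|^{-2},\qquad c:=\frac{\beta_0-\beta_1}{\beta_0+\beta_1},\qquad \lambda:=\frac{\kappa}{c},$$
$$\psi:=\frac{\varphi_1-\varphi_0}{\|\varphi_1-\varphi_0\|},\qquad \rho:=\frac{\varphi_1+\varphi_0}{\|\varphi_1+\varphi_0\|},\qquad h:=\frac{\beta_0\varphi_0-\beta_1\varphi_1}{\sqrt{\beta_0+\beta_1}}.$$
We check in Section 5 that $0<c<1$.

**Theorem 3.2 (The Optimal Gain is $1/\kappa$):** *Let $q\ge-\pi^2$.*

*(a) For the unit input $v[t]\equiv\psi$ and any control $U$, every solution of (3.1), (3.2) satisfies $\limsup_{t\to+\infty}\|u[t]\|\ge1/\kappa$. No kernel achieves a gain below $1/\kappa$.*

*(b) Let $r\ge0$ be so large that*
$$\kappa_r^2:=\kappa^2-\frac{\kappa^2+\lambda^2-2\lambda(\pi^2+q)}{1+r}\tag{3.5}$$
*is positive, and take $\kappa_r>0$. Then every solution of (3.1), (3.2), (3.3) with the kernel*
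$$k_r:=-r\,h(1)\,h=-rc\,(\beta_0\varphi_0-\beta_1\varphi_1)\tag{3.6}$$
*satisfies*
$$\|u[t]\|\le\sqrt{1+r}\,\exp(-\lambda t/2)\|u[0]\|+\frac1{\kappa_r}\sup_{0\le s\le t}\|v[s]\|,\quad\text{for all }t\ge0.\tag{3.7}$$

*Consequently, the infimum of the achievable gains is $1/\kappa$.*

**Remarks: (a)** Part (a) does not depend on how $U$ is generated. Nonlinear feedback, dynamic feedback and advance knowledge of $v$ cannot improve on $1/\kappa$.

**(b)** Define the steady-state bound
$$\gamma_{ss}:=\sup_{\|\bar v\|=1}\ \min\{\|w\|: Lw=\bar v,\ w(0)=0\}.$$
For $q\ge0$, this is the lower bound of [5, Theorem 3.3], where the supremum runs over the dense set of sine polynomials. Part (a), applied to equilibria, gives $\gamma_{ss}\ge1/\kappa$. Part (b) and [5, Theorem 3.3] give the reverse inequality. Thus the bound of [5] is sharp for every $q\ge0$.

**(c)** Some restriction on $q$ is necessary for the steady-state bound to be sharp. Let $q<-\pi^2$, and take $\psi,\rho,\kappa$ from the case $q=-\pi^2$, where $\kappa<(a^*)^2-\pi^2<10.33$. For $u[0]=0$ and $v[t]\equiv\psi$, the function $X=\langle u,\psi\rangle$ satisfies
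$$\dot X=(-\pi^2-q)X+1-\kappa\langle u,\rho\rangle$$
(see (5.3) below). Hence $\sup_t\|u[t]\|\ge1/\kappa$, since otherwise $X\to+\infty$. On the other hand, solving $Lw=\bar v$ with $w(0)=w'(0)=0$ gives $\gamma_{ss}\le|q|^{-1/2}$. Thus $\gamma_{ss}$ cannot be approached when $q\le-11\pi^2$.

We next add the uncertain nonlinear term studied in [5].

**Corollary 3.3 (Optimal Gain for Semilinear PDEs):** *Let $q\ge-\pi^2$ and consider*
$$u_t+Lu=d(t)f(u[t])+v\tag{3.8}$$
*with (3.2), where $|d(t)|\le1$ and $f:L^2(0,1)\to L^2(0,1)$ satisfies $\|f(u)\|\le M\|u\|$.*

*(a) If $M<\kappa$ and $r$ is so large that $\kappa_r>M$, then every solution with $U(t)=\langle k_r,u[t]\rangle$ satisfies (2.2) with*
$$G=\sqrt{1+r},\qquad\sigma=\frac\lambda2\Big(1-\frac M{\kappa_r}\Big),\qquad\gamma=\frac1{\kappa_r-M}.$$

*(b) Let $d\equiv1$, $f(u)=M\langle u,\rho\rangle\psi$, and let $U$ be arbitrary. If $M<\kappa$ and $v[t]\equiv\psi$, then every solution satisfies $\limsup_{t\to+\infty}\|u[t]\|\ge1/(\kappa-M)$. If $M=\kappa$ and $v\equiv0$, then $\langle u[t],\psi\rangle$ is constant.*

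The optimal worst-case gain for the class is therefore $1/(\kappa-M)$. In particular, once the kernel is optimized, the ISS small-gain condition of [5, Proposition 3.2] loses nothing for this class.

The overshoot bound in (3.7) grows as the gain approaches $1/\kappa$. To quantify this peaking (cf. [14]), we use a definition that leaves the linear condition at $x=1$ unspecified.

**Definition 3.4 (Linear Closed Loop):** *A linear closed loop is a strongly continuous semigroup $T(t)$ on $L^2(0,1)$ such that*
$$\langle T(t)u_0,z\rangle=\langle u_0,z\rangle-\int_0^t\langle T(s)u_0,Lz\rangle ds\tag{3.9}$$
*for all $t\ge0$, $u_0\in L^2(0,1)$ and $z\in C^2([0,1])$ with $z(0)=z(1)=z'(1)=0$. It has overshoot $G$ and gain $\gamma$ if, for some $\sigma>0$, (2.2) holds for all functions*
$$u[t]=T(t)u_0+\int_0^tT(t-s)v[s]ds,\qquad u_0\in L^2(0,1),\quad v\in C^0(\Re_+;L^2(0,1)).\tag{3.10}$$

**Theorem 3.5 (Sharp Trade-Off Between Gain and Overshoot):** *Let $q\ge-\pi^2$. There are constants $K_1,K_2,G_0>0$, depending only on $q$, with the following properties.*

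*(a) Every linear closed loop with overshoot $G$ and gain $\gamma$ satisfies*
$$\gamma\ge\kappa^{-1}+K_1G^{-4}.\tag{3.11}$$
*The same inequality holds for every kernel in Definition 3.1. Hence no kernel achieves the gain $1/\kappa$.*

*(b) For every $G\ge G_0$ there is $g>0$ such that the feedback law*
$$u_x(t,1)=\theta u(t,1)+J(u[t]),\qquad J(u):=\frac{\langle u,Lh-gh\rangle}{h(1)},\tag{3.12}$$
*defines a linear closed loop with overshoot $G$ and gain $\kappa^{-1}+K_2G^{-4}$.*

The law (3.12) can be solved for $U(t)=u(t,1)$, in which case it requires a measurement of the boundary flux. It can also be read as Neumann actuation, for which the optimal gain is therefore again $1/\kappa$.

## 4. The Optimal Gain in the Sup Norm

Let $S$ be the solution of $LS=0$, $S(0)=0$, $S'(0)=1$ on $\Re$, and set
$$C:=S',\qquad E(x):=\int_0^xS(y)dy.$$
For $q=0$ these functions are $S=x$, $C=1$ and $E=x^2/2$.

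**Theorem 4.1 (One Point Measurement is Optimal):** *Let $q\ge-\pi^2$. The equation*
$$E(1-x_0)=2E(x_0)\tag{4.1}$$
*has exactly one root in $(0,1)$, and it lies in $(1/3,1/2)$. Let $R:=E(x_0)/C(x_0)$.*

*(a) For $v\equiv1$ and any control $U$, every solution of (3.1), (3.2) satisfies $\limsup_{t\to+\infty}\|u[t]\|_\infty\ge R$.*

*(b) Every solution $u\in C^0(\Re_+\times[0,1])$ of (3.1), (3.2) with*
$$U(t)=-u(t,x_0)\tag{4.2}$$
*satisfies, with $\sigma:=q+(10\pi/9)^2>0$,*
$$\|u[t]\|_\infty\le64\exp(-\sigma t)\|u[0]\|_\infty+R\sup_{0\le s\le t}\|v[s]\|_\infty,\quad\text{for all }t\ge0.\tag{4.3}$$

In contrast with the $L^2$ case, the optimum is attained by a linear static law with finite overshoot.

## 5. Proofs of Main Results

Throughout this section, $q\ge-\pi^2$. We first collect the properties of the Robin problem
$$L\varphi=\mu\varphi,\qquad\varphi(0)=0,\qquad\varphi'(1)=\theta\varphi(1).$$
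Since $\theta>1$, its eigenfunctions, normalized by $\varphi_n(1)=1$, are $\varphi_0$ and $\varphi_n(x)=\sin(a_nx)/\sin a_n$ for $n\ge1$. Here $a_n$ is the root of $x\cot x=\theta$ in $(n\pi,(n+\frac12)\pi)$, and $a_1=a$. Because $a_n-n\pi=\arctan(a_n/\theta)$ increases with $n$,
$$a_n\ge a+(n-1)\pi.\tag{5.1}$$
The eigenvalues are $\mu_0=q-b^2$ and $\mu_n=q+a_n^2$. By (3.4), $\mu_0=-\kappa$ and $\mu_1=\kappa$.

Let $\beta_n:=\|\varphi_n\|^{-2}$ and $\tau:=\theta^2-\theta>0$. Direct integration gives
$$\frac1{\beta_0}=\frac12\Big(1-\frac\tau{b^2}\Big),\qquad\frac1{\beta_n}=\frac12\Big(1+\frac\tau{a_n^2}\Big)\quad(n\ge1).\tag{5.2}$$
Thus $\beta_1<\beta_2<\dots<2<\beta_0$. It follows that $0<c<1$, $\lambda>\kappa$ and $h(1)>0$.

Put
$$\beta:=\beta_0+\beta_1,\qquad \nu:=c\kappa=\kappa^2/\lambda,\qquad \chi:=(\beta_0\varphi_0+\beta_1\varphi_1)/\sqrt\beta .$$
Since $\varphi_0\perp\varphi_1$, both $\{\rho,h\}$ and $\{\psi,\chi\}$ are orthonormal bases of the plane $P:=\mathrm{span}\{\varphi_0,\varphi_1\}$. Moreover,
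$$L\psi=\kappa\rho,\qquad L\rho=\kappa\psi,\qquad\langle\psi,\rho\rangle=c,\qquad\psi(0)=\psi(1)=\psi'(1)=0.\tag{5.3}$$

The bilinear form of the Robin problem is
$$Q(y,z):=\langle y',z'\rangle+q\langle y,z\rangle-\theta y(1)z(1),$$
with domain $H:=\{z\in H^1(0,1):z(0)=0\}$. The eigenfunction expansion of any $w\in H$ converges in $H^1(0,1)$. Hence
$$Q(w,w)=\sum_{n\ge0}\mu_n\beta_n\langle w,\varphi_n\rangle^2,\qquad w(1)=\sum_{n\ge0}\beta_n\langle w,\varphi_n\rangle.\tag{5.4}$$

Finally, let $\Pi z:=z-\langle z,h\rangle h$. The $L^2$ upper bounds rest on the following inequality.

**Lemma 5.1:** *For every $\eta\in H^1(0,1)$ with $\eta(0)=\eta(1)=0$,*
$$2Q(\eta,\Pi\eta)\ge\lambda\|\Pi\eta\|^2+\nu\|\eta\|^2.\tag{5.5}$$

**Proof:** Write $\eta=\xi+w$ with $\xi\in P$ and $w\perp P$. We establish two facts.

**Fact I:** *The following identity holds:*
$$2Q(\eta,\Pi\eta)-\lambda\|\Pi\eta\|^2-\nu\|\eta\|^2=2Q(w,w)-(\lambda+\nu)\|w\|^2-\frac\lambda\beta\,w(1)^2.\tag{5.6}$$

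Let $X=\langle\xi,\psi\rangle$, $Y=\langle\xi,\chi\rangle$ and $Z=\langle\xi,\rho\rangle$. Then $\|\xi\|^2=X^2+Y^2$ and $\Pi\eta=Z\rho+w$. Expanding $\rho$ in the basis $\{\psi,\chi\}$ gives $(Z-cX)^2=(1-c^2)Y^2$.

The plane $P$ is $Q$-orthogonal to $w$, so (5.3) gives $Q(\eta,\Pi\eta)=\kappa XZ+Q(w,w)$. Using $\kappa=\lambda c$ and $\nu=\lambda c^2$, we find
$$2\kappa XZ-\lambda Z^2-\nu(X^2+Y^2)=-\lambda(Z-cX)^2-\lambda c^2Y^2=-\lambda Y^2 .$$
If $\xi=y_0\varphi_0+y_1\varphi_1$, then $\sqrt\beta\,Y=y_0+y_1=\xi(1)=-w(1)$. This proves (5.6).

**Fact II:** *The number $\mu^*:=(\lambda+\nu)/2$ satisfies $\mu^*<\mu_2$ and*
$$\sum_{n\ge2}\frac{\beta_n}{\mu_n-\mu^*}\le\frac{2\beta}\lambda.\tag{5.7}$$

We compare (5.7) with a series that can be summed exactly. Let $t_n:=\beta_n/(a_n^2-\pi^2)$ for $n\ge2$. Integration by parts gives
$$(\mu_n-q-\pi^2)\int_0^1\sin(\pi x)\varphi_n(x)dx=-\pi,\quad\text{for all }n\ge0 .$$
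The second formula in (5.4), applied to $\sin(\pi x)$, now yields
$$\sum_{n\ge2}t_n=\frac{\beta_0}{b^2+\pi^2}-\frac{\beta_1}{a^2-\pi^2}\le\frac{\beta_0-\beta_1}\kappa=\frac\beta\lambda.\tag{5.8}$$
Here we used $b^2+\pi^2=\kappa+(q+\pi^2)\ge\kappa$ and $0<a^2-\pi^2=\kappa-(q+\pi^2)\le\kappa$.

Next we bound $\mu^*$. By (5.2) and (3.4),
$$\frac1{\beta_1}-\frac1{\beta_0}=\frac{\tau\kappa}{a^2b^2},\qquad\frac1{\beta_1}+\frac1{\beta_0}=1+\frac{\tau q}{a^2b^2}.$$
The quotient of these two numbers is $c$, so $\lambda=q+a^2b^2/\tau$.

Convexity gives $0\le\varphi_0(x)\le x$, and hence $1/\beta_0\le1/3$. By (5.2), this means $\tau\ge b^2/3$. Therefore $0<\lambda-\kappa\le2a^2$. The function $y\mapsto y^2/(\kappa+y)$ increases for $y>0$, and $\kappa\ge a^2/2$. Consequently,
$$\mu^*=\kappa+\frac{(\lambda-\kappa)^2}{2\lambda}\le\kappa+\frac{2a^4}{\kappa+2a^2}\le q+\frac95a^2 .$$

Since $\pi>2a/3$, inequality (5.1) gives $a_2>5a/3$, and $a_n>7a/3$ for $n\ge3$. Thus $\mu^*<\mu_2$ and
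$$\frac{a_n^2-\pi^2}{\mu_n-\mu^*}\le\frac{a_n^2-\frac49a^2}{a_n^2-\frac95a^2}\le\begin{cases}105/44<5/2,&n=2,\\ 225/164<3/2,&n\ge3.\end{cases}\tag{5.9}$$
The monotonicity of $\beta_n$ and the location of $a_n$ also give
$$\sum_{n\ge3}t_n\ge\frac{\beta_2}{\pi^2}\sum_{n\ge3}\frac1{(n-\frac12)(n+\frac32)}=\frac{12\beta_2}{35\pi^2}>\frac{\beta_2}{3\pi^2}>t_2.\tag{5.10}$$
By (5.9) and (5.10), the series in (5.7) is at most
$$\frac52t_2+\frac32\sum_{n\ge3}t_n\le2\sum_{n\ge2}t_n .$$
Fact II follows from (5.8).

Since $w\perp P$, the Cauchy-Schwarz inequality, (5.4) and Fact II give
$$w(1)^2\le\frac{2\beta}\lambda\big(Q(w,w)-\mu^*\|w\|^2\big).$$
The right-hand side of (5.6) is therefore non-negative. ◁

**Proof of Theorem 3.2:** (a) By (5.3) and two integrations by parts, every solution of (3.1), (3.2) satisfies
$$\frac d{dt}\langle u[t],\psi\rangle=-\kappa\langle u[t],\rho\rangle+\langle v[t],\psi\rangle.\tag{5.11}$$
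For $v[t]\equiv\psi$, the right-hand side is at least $1-\kappa\|u[t]\|$. If $\limsup\|u[t]\|<1/\kappa$, then $\langle u[t],\psi\rangle\to+\infty$, which contradicts the boundedness of $\|u[t]\|$.

Now let $k$ achieve the gain $\gamma$. We produce a closed-loop solution by the equilibrium argument of [5]. The function $S$ of Section 4 satisfies $S(1)\ne\langle k,S\rangle$, because otherwise it would be a non-zero equilibrium for $v\equiv0$. Hence there is $A\in\Re$ for which $\kappa^{-1}\rho+AS$ is a closed-loop equilibrium for $v[t]\equiv\psi$. Its norm is at least $1/\kappa$ by the above, and at most $\gamma$ by (2.2).

(b) For $t>0$, set $\eta:=u[t]+r\langle u[t],h\rangle h$. The boundary conditions with the kernel (3.6) say exactly that $\eta(0)=\eta(1)=0$. Since $\langle\eta,h\rangle=(1+r)\langle u[t],h\rangle$, we have
$$u[t]=\frac{r\Pi\eta+\eta}{1+r},\qquad V(t):=\|u[t]\|^2+r\langle u[t],h\rangle^2=\frac{r\|\Pi\eta\|^2+\|\eta\|^2}{1+r}.$$
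Integration by parts gives
$$\dot V=2\langle\eta,u_t[t]\rangle=-2Q(\eta,u[t])+2\langle\eta,v[t]\rangle .$$
Wirtinger's inequality gives $Q(\eta,\eta)\ge(\pi^2+q)\|\eta\|^2$. Together with Lemma 5.1, this implies
$$2Q(\eta,u[t])\ge\lambda V+\frac{r\nu+2(\pi^2+q)-\lambda}{1+r}\|\eta\|^2=\lambda V+\frac{\kappa_r^2}\lambda\|\eta\|^2 .$$
Completing the square, we obtain
$$\dot V\le-\lambda V+\frac\lambda{\kappa_r^2}\|v[t]\|^2,\quad\text{for }t>0.\tag{5.12}$$
The function $V$ is continuous on $\Re_+$ and satisfies $\|u[t]\|^2\le V(t)\le(1+r)\|u[t]\|^2$. Integrating (5.12) gives (3.7). Finally, $\kappa_r\to\kappa$ as $r\to+\infty$. ◁

**Proof of Corollary 3.3:** Apply (5.12) with $d(t)f(u[t])+v[t]$ in place of $v[t]$. The Cauchy-Schwarz inequality gives
$$\big(M\sqrt V+\|v[t]\|\big)^2\le\kappa_r\Big(MV+\frac{\|v[t]\|^2}{\kappa_r-M}\Big).$$
Therefore
$$\dot V\le-\lambda\Big(1-\frac M{\kappa_r}\Big)\Big(V-\frac{\|v[t]\|^2}{(\kappa_r-M)^2}\Big),$$
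and (a) follows by integration. In the setting of (b), equation (5.11) holds with $\kappa-M$ in place of $\kappa$. This gives both assertions, the first by the argument used for Theorem 3.2(a). ◁

**Proof of Theorem 3.5:** The letter $K$ denotes constants $K\ge1$ that depend only on $q$.

*Step 1: the laws (3.3) and (3.12) define linear closed loops.* For (3.3), take $s\in\mathbb C$ large with $|\arg s|\le3\pi/4$. Let $R_s$ be the inverse of $s+L$ with homogeneous Dirichlet conditions. Let $z_s$ solve $(s+L)z_s=0$, $z_s(0)=0$, $z_s(1)=1$. Then $\|z_s\|\to0$ as $|s|\to\infty$, and the closed-loop resolvent
$$F\mapsto R_sF+z_s\,\frac{\int_0^1k\,R_sF\,dx}{1-\int_0^1k\,z_s\,dx}$$
has norm $O(1/|s|)$. For (3.12), the closed-loop operator is associated with the closed sectorial form $Q(y,z)-J(y)z(1)$ on $H$.

In both cases we obtain an analytic semigroup, and (3.9) follows by integration by parts. For smooth $v$, the function (3.10) is a solution in the sense of Section 1. By density, an estimate (2.2) for such solutions extends to all functions (3.10).

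*Step 2: proof of (a).* Estimate (2.2) gives $G\ge1$ and $\|T(t)\|\le G\exp(-\sigma t)$. Let $z(t):=T(t)^*\rho$, which is continuous in $t$. Take $u_0=0$ and $v[s]=z(t-s)/(\|z(t-s)\|+\varepsilon)$ on $[0,t]$. Then
$$\int_0^t\frac{\|z(s)\|^2}{\|z(s)\|+\varepsilon}ds=\langle u[t],\rho\rangle\le\gamma .$$
Letting $\varepsilon\to0$ and $t\to+\infty$ gives $\int_0^\infty\|z(s)\|ds\le\gamma$.

Next use $\psi$ in (3.9), both as initial condition and as test function. Letting $t\to+\infty$ gives $\int_0^\infty\langle\psi,z(s)\rangle ds=1/\kappa$. Therefore
$$\gamma-\frac1\kappa\ge\int_0^\infty\Phi(z(s))ds,\qquad\Phi(y):=\|y\|-\langle\psi,y\rangle.\tag{5.13}$$
The function $\Phi$ is non-negative, has Lipschitz constant $2$, and satisfies $\Phi(\rho)=1-c>0$.

It remains to bound the speed at which $z(t)$ leaves $\rho$. Fix a smooth function $\vartheta$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,+\infty)$. For $\delta\in(0,1]$, let $\rho_\delta(x):=\rho(x)\vartheta((1-x)/\delta)$. This is an admissible test function in (3.9), and
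$$\|\rho-\rho_\delta\|\le K\delta^{1/2},\qquad\|L\rho_\delta\|\le K\delta^{-3/2}.$$
For $0<t\le1$ and $\delta=\sqrt t$, it follows from (3.9) that
$$\|z(t)-\rho\|\le2G\|\rho-\rho_\delta\|+Gt\|L\rho_\delta\|\le KGt^{1/4}.$$
Hence $\Phi(z(t))\ge(1-c)/2$ for $t\le\big((1-c)/(4KG)\big)^4$. Inequality (3.11) follows from (5.13).

*Step 3: the gain of (3.12).* Let $g\ge2\lambda$ and $\zeta(t):=\langle u[t],h\rangle$. Since $h'(1)=\theta h(1)$, integration by parts gives
$$\dot\zeta=-\langle u,Lh\rangle+h(1)J(u)+\langle v,h\rangle=-g\zeta+\langle v,h\rangle.\tag{5.14}$$
Thus $\bar u:=\Pi u$ satisfies
$$\bar u_t+L\bar u=\tilde v:=\Pi v+g\zeta h-\zeta Lh .$$
The function $\eta:=\bar u[t]-\bar u(t,1)h/h(1)$ vanishes at both ends, and $\Pi\eta=\bar u[t]$. Since $\bar u_t\perp h$, Lemma 5.1 gives
$$\frac d{dt}\|\bar u\|^2=2\langle\eta,\bar u_t\rangle=-2Q(\eta,\Pi\eta)+2\langle\eta,\tilde v\rangle\le-\lambda\|\bar u\|^2+\frac1\nu\|\tilde v\|^2.\tag{5.15}$$

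Assume $u[0]=0$ and write $|y|_t^2:=\int_0^t\exp(-\lambda(t-s))\|y(s)\|^2ds$. Young's convolution inequality and (5.14) give
$$|\zeta|_t\le\frac{|\langle v,h\rangle|_t}{g-\lambda/2}.$$
Because $\Pi v\perp h$ and $\|Lh\|=\kappa$, we get $|\tilde v|_t\le\frac{g+\kappa}{g-\lambda/2}|v|_t$. Now integrate (5.15) and use $\lambda\nu=\kappa^2$. Bounding $|\zeta(t)|$ by (5.14), we obtain
$$\|u[t]\|\le\Big(\frac1\kappa\cdot\frac{g+\kappa}{g-\lambda/2}+\frac1g\Big)\sup_{0\le s\le t}\|v[s]\|\le\Big(\frac1\kappa+\frac Kg\Big)\sup_{0\le s\le t}\|v[s]\|.\tag{5.16}$$

*Step 4: the overshoot of (3.12).* Let $v\equiv0$ and $\|u[0]\|=1$. By (5.14), $|\zeta(t)|\le\exp(-gt)$. Since $\psi=c\rho+\langle\psi,h\rangle h$, equation (5.11) shows that $X:=\langle u,\psi\rangle$ satisfies
$$\dot X=-\lambda X+\lambda\langle\psi,h\rangle\zeta .$$
Hence $|X(t)|\le2\exp(-\lambda t)$. The functions $\psi,h$ form a basis of $P$, so the component of $u[t]$ in $P$ has norm at most $K\exp(-\lambda t)$. Since $Lh\in P$, we also have
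$$j(t):=\exp(\kappa t)|J(u[t])|\le K\big(\exp(-(\lambda-\kappa)t)+g\exp(-gt/2)\big).$$
In particular, $\sup j\le Kg$ and $\int_0^\infty j(t)dt\le K$.

For $n\ge2$, the coefficient $y_n:=\sqrt{\beta_n}\langle u,\varphi_n\rangle$ satisfies $\dot y_n=-\mu_ny_n+\sqrt{\beta_n}J(u)$. By (5.1) and $\beta_n<2$,
$$\sum_{n\ge2}\beta_n\exp(-2(\mu_n-\kappa)t)\le2\sum_{n\ge1}\exp(-2n^2\pi^2t)\le t^{-1/2}.$$
Minkowski's inequality then gives
$$\exp(\kappa t)\Big(\sum_{n\ge2}y_n^2(t)\Big)^{1/2}\le1+\int_0^t(t-s)^{-1/4}j(s)ds\le Kg^{1/4}.$$
For the last step, use $\sup j\le Kg$ where $t-s\le1/g$, and $\int j\le K$ elsewhere.

Thus $\|T(t)\|\le Kg^{1/4}\exp(-\kappa t)$. Choose $g=(G/K)^4$, which is at least $2\lambda$ for large $G$. Part (b) follows from (5.16) by superposition. ◁

**Proof of Theorem 4.1:** Since $q\ge-\pi^2$, we have $S>0$ on $(0,1)$, $S(1)\ge0$ and $C>0$ on $[0,1/2)$. The function $E$ is even and strictly increasing on $[0,1]$. It satisfies
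$$qE=C-1,\qquad LE=-1,\qquad E(2y)=4C(y/2)^2E(y).$$
Thus $E(1-x)-2E(x)$ is strictly decreasing on $[0,1]$ and negative at $x=1/2$. It is positive at $x=1/3$, because $4C(1/6)^2\ge4\cos^2(\pi/6)=3$. This proves the assertion about $x_0$.

Define
$$W(x):=\frac{E(x_0)-E(x-x_0)}{C(x_0)}.$$
Then $LW=1$, $W(0)=0$, $W(x_0)=R$ and $W(1)=-R$. Also $0\le W\le R$ on $[0,2x_0]$.

(a) Let $\Psi(x):=S(x)S(1-x_0)$ for $x\le x_0$, and $\Psi(x):=S(x_0)S(1-x)$ for $x\ge x_0$. For $y\in C^2([0,1])$ with $y(0)=0$, integration by parts on the two subintervals gives
$$\langle Ly,\Psi\rangle=S(1)y(x_0)-S(x_0)y(1).$$
Taking $y=W$ shows that $\langle1,\Psi\rangle=(S(1)+S(x_0))R$. Hence, for $v\equiv1$,
$$\frac d{dt}\langle u[t],\Psi\rangle\ge\big(S(1)+S(x_0)\big)\big(R-\|u[t]\|_\infty\big).$$
The conclusion follows as in Theorem 3.2(a).

(b) We use the following form of the comparison principle.

**Fact III:** *Let $I$ be a closed interval of length at most $3/4$, let $Y\in C^2(I)$, and let $A\ge0$. Let $y$ be continuous on $[0,t_1]\times I$, with $|y_t+Ly|\le LY$ for $t>0$ in the interior of $I$. If $|y|\le Y+A\exp(-\sigma t)$ on the parabolic boundary, then $|y|\le Y+4A\exp(-\sigma t)$ on $[0,t_1]\times I$.*

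To see this, let $\bar x$ be the midpoint of $I$ and compare $\pm y$ with
$$Z:=Y+4A\exp(-\sigma t)\cos\big(10\pi(x-\bar x)/9\big).$$
We have $Z_t+LZ=LY$, and on $I$ the cosine is at least $\cos(5\pi/12)>1/4$.

Now fix $t_1>0$, and let $A:=\|u[0]\|_\infty$ and $D:=\sup_{s\le t_1}\|v[s]\|_\infty$. Let $m:=(1+x_0)/2$, so that $m<3/4$ and $m<2x_0$. We apply Fact III three times.

First, the feedback (4.2) makes the symmetrized state
$$y(t,x):=\tfrac12\big(u(t,x)+u(t,2m-x)\big)$$
vanish at both ends of $[x_0,1]$ for $t>0$. Moreover, $|y_t+Ly|\le D$. Take
$$Y(x):=\frac D2\big(W(x)+W(2m-x)\big)=D\,\frac{E(1-m)-E(x-m)}{C(1-m)}\ge0 .$$
The two expressions agree because each is even about $m$, solves $LY=D$ and vanishes at $x=1$. Fact III, evaluated at $x=m$, gives
$$|u(t,m)|\le DW(m)+4A\exp(-\sigma t).$$

Second, Fact III on $[0,m]$ with $Y=DW$ gives
$$|u(t,x)|\le DW(x)+16A\exp(-\sigma t),\quad\text{for }x\in[0,m].$$

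Third, the last estimate and (4.2) give $|u(t,1)|\le DW(x_0)+16A\exp(-\sigma t)$. Fact III on $[m,1]$ with $Y(x)=DW(2m-x)$ then gives
$$|u(t,x)|\le DW(2m-x)+64A\exp(-\sigma t),\quad\text{for }x\in[m,1].$$
Since $W\le R$, estimate (4.3) follows. ◁

## 6. Back to the Motivating Example

For $q=0$, equations (3.4) reduce to $a=b$ and $\tan a=\tanh a$. To the digits shown,
$$a=3.92660,\qquad\kappa=15.4182,\qquad\lambda=20.649 .$$
Theorem 3.2 replaces (2.3) by the equality
$$\pi^2\gamma^*=\frac{\pi^2}{a^2}=0.6401\ldots$$
The kernels and their guaranteed gains are given by
$$k_r(x)\approx-r\big(1.2096\sin(ax)+0.2325\sinh(ax)\big),\qquad\kappa_r^2\approx237.721-\frac{256.505}{1+r}.$$

| Feedback | Guaranteed $\pi^2\gamma$ | Bound on the growth coefficient $M$ |
|---|---|---|
| $U\equiv0$ | 1 | 9.870 |
| Single-mode law of [5] | 0.6993 | 14.114 |
| $k_r$ with $r=10$ | 0.6740 | 14.642 |
| $k_r$ with $r=100$ | 0.6436 | 15.336 |
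| $k_r$ with $r=1000$ | 0.6405 | 15.410 |
| Limit for all controls | 0.6401 | 15.418 |

In the sup norm, the open-loop gain of (2.1) is $1/8$. Theorem 4.1 shows that the law $U(t)=-u(t,\sqrt2-1)$ is optimal, with gain
$$R=\frac{3-2\sqrt2}2\approx0.0858 .$$

At the end of the admissible range, $q=-\pi^2$, the open loop has no finite gain. There the optimal $L^2$ gain is $1/\kappa$ with $\kappa\approx10.14$, and the optimal sup-norm gain is $2/\pi^2$.

## 7. Concluding Remarks

For the constant-coefficient plant of [5] with $q\ge-p\pi^2$, the best ISS gain is determined by a single constant input, in both the $L^2$ norm and the sup norm. The two norms differ in the cost of optimality. A linear law attains the sup-norm optimum, whereas linear static feedback with $L^2$ gain $\gamma$ must have an overshoot of order at least $(\gamma-1/\kappa)^{-1/4}$.

Three questions remain open. The first is the optimal gain for $q<-p\pi^2$, where the steady-state bound eventually ceases to be sharp. The second is the exact trade-off within the class of integral kernels (3.3), for which the excess gain has been placed only between the orders $G^{-4}$ and $G^{-2}$. The third is the extension to variable coefficients: Fact I uses only the algebra of two opposite eigenvalues, but Fact II relies on the explicit spectrum.
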